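# Nonparametric regression with compositional covariates under an unknown strongly log-concave design

Claude

*Autonomous unpublished manuscript*

## Summary

We study regression on a $p$-part composition without assuming linearity or sparsity. The regression function is 1-Lipschitz with respect to the largest change in a log-ratio, and the errors are normal with fixed positive variance. The log-ratios have an unknown strongly log-concave distribution of unit scale, with arbitrary correlations. For sample size $n=(\log p)^{\alpha+o(1)}$ with noninteger $\alpha>0$, we prove that the minimax squared prediction error converges to $1/\lceil\alpha\rceil$. A lasso on products of log-ratios attains the limit. We also find the exact power of $\log p$ that gives the worst-case size of a subcomposition sufficient for a prescribed accuracy, apart from a discrete set of critical accuracies. The main tool is a polynomial approximation theorem for strongly log-concave distributions that has the sharp normal constant and preserves $\ell_1$ structure. A Dirichlet example shows that ordinary log-concavity is not enough.

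*Some key words:* Compositional data; Hilbert projective metric; Lasso; Minimax risk; Polynomial approximation; Strong log-concavity; Variable selection.

## 1. Introduction

A microbiome study typically measures far more taxa than subjects and seeks a small subcomposition that explains a clinical trait. Lin et al. (2014) gave a method that respects the invariances of compositional data. They proved sign consistency for a sparse linear log-contrast model under an irrepresentability condition. Many hypotheses of interest lie outside that model. For example, the logarithm of the ratio of two phyla is neither linear nor sparse in the logarithms of their genera.

Their penalty points to a larger model. The function $\sum_j\beta_j\log x_j$ is scale invariant exactly when $\sum_j\beta_j=0$. In that case $\|\beta\|_1/2$ is its Lipschitz constant with respect to the largest change in a log-ratio. We keep this Lipschitz bound and discard linearity. Under strong log-concavity of the log-ratios, with no parametric model for their distribution, we determine how many observations and how many components are needed for a given accuracy. Both are powers of $\log p$, and we find the exponents exactly.

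Prediction under an $\ell_1$ bound with correlated covariates is well understood for linear functions (Greenshtein & Ritov, 2004). Nonparametric selection theory usually assumes that few variables are relevant (Comminges & Dalalyan, 2012). Nonlinear methods for compositions include those of Huang et al. (2022) and Park et al. (2025).

The closest structural result is due to Austin (2016), following Friedgut (1998). Under suitable product measures, functions that are Lipschitz in the maximum norm are close to functions of boundedly many coordinates. Austin asked about measures that are not products. De et al. (2024) and Nadimpalli (2026) sparsify suprema of normal processes, and Eskenazis & Ivanisvili (2021) learn bounded low-degree functions on the discrete cube from logarithmically many observations.

The closest statistical result is due to Bizeul & Klartag (2025). They study Euclidean Lipschitz functions under log-concave designs and obtain minimax rates when polynomials approximate as well as they do in the normal case. Theorem 1(i) below establishes that approximation rate for every strongly log-concave distribution. Its cases of degree zero and one are due to Brascamp & Lieb (1976) and Cordero-Erausquin et al. (2004). Milman (2018) proved an analogous comparison for eigenfunctions, which depend on the unknown design. Risks that decrease in steps are also familiar from kernel regression, where the steps occur at powers of $p$ (Ghorbani et al., 2021).

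Our main difficulty is that a general design has no Hermite expansion, and its natural smoothing operators need not preserve an $\ell_1$ bound on the gradient. We overcome this with a curvature inequality that holds within a space of sparse symmetric tensor fields.

## 2. Variable selection in a nonparametric log-contrast model

We observe $n$ independent copies $(x^{(i)},y_i)$ of $(x,y)$, where $x$ lies in the positive simplex in $\mathbb R^p$ and
$$
y=f(x)+\varepsilon .
$$
The error $\varepsilon\sim N(0,\sigma^2)$ is independent of $x$, and $\sigma>0$ is fixed. We assume that
$$
|f(x)-f(x')|\le\max_{j,k}\,|\log(x_j/x_k)-\log(x'_j/x'_k)|. \tag{1}
$$
The right-hand side is Hilbert's projective metric. The class contains every log-contrast with $\|\beta\|_1\le2$, and $\log(\sum_{j\in A}x_j/\sum_{j\in B}x_j)$ for all nonempty $A$ and $B$. It is closed under maxima, minima, convex combinations and 1-Lipschitz link functions.

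Aitchison & Bacon-Shone (1984) considered linear and quadratic log-contrasts; we allow any degree $m$. Let $\Phi_m$ consist of all products of at most $m$ log-ratios, each centred at its sample mean, including the empty product. Define
$$
\hat\beta\in\arg\min_{\|\beta\|_1\le t}\ \sum_{i=1}^n\Big\{y_i-\bar y-\sum_{\phi\in\Phi_m}\beta_\phi\phi(x^{(i)})\Big\}^2 . \tag{2}
$$
Put $\hat h=\sum_\phi\hat\beta_\phi\phi$. The estimator $\hat f$ is $\bar y$ plus the truncation of $\hat h$ to $[-\log n,\log n]$.

For $m=1$, problem (2) is the constrained form of the estimator of Lin et al. (2014), in the parameterization of Bates & Tibshirani (2019). For every $m$, it is invariant under rescaling and permutation of the components. A solution remains a solution when components that it does not use are deleted and $m$ and $t$ are held fixed.

## 3. Computation

Problem (2) is a convex quadratic program with $O(p^{2m})$ variables. We use the radius
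$$
t=\{n(\log p)^{m-2}\}^{1/4}. \tag{3}
$$
To select a subcomposition, draw $\lceil t^2\log n\rceil$ products independently with probabilities proportional to $|\hat\beta_\phi|$. Let $\hat S$ contain the components appearing in them, with $\hat S$ empty if $\hat\beta=0$. This is Maurey's sampling method.

## 4. Theoretical properties

Write $|\cdot|$ for the Euclidean norm. A random vector is strongly log-concave if it has density $e^{-V}$, where $V(\xi)-|\xi|^2/2$ is convex and may take the value $+\infty$.

*Condition* 1. We have $x_j\propto\exp(\theta_j+v_j^{\mathrm T}\xi)$, where $\xi\in\mathbb R^D$ is centred and strongly log-concave, and $|v_j-v_k|\le1$ for all $j,k$.

The quantities $D$, $\theta_j$, $v_j$ and $V$ are unknown and otherwise unrestricted. Normal $\xi$ gives every logistic normal distribution with log-ratio variances at most one. The condition also permits truncating such a distribution to a convex body of log-ratios, or multiplying its density by a multinomial likelihood. It covers nonnormal strongly log-concave factors as well.

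The strong form of log-concavity matters. Under the uniform Dirichlet distribution, the log-ratios are jointly log-concave and have variance $\pi^2/3$, yet estimation is impossible in high dimensions.

**Proposition 1.** *If $x$ is uniform on the simplex and $p\ge2n$, every estimator has mean squared prediction error at least $1$ for some $f$ satisfying* (1).

Let $\mathcal H_m(t)$ be the set of linear combinations, with coefficients of $\ell_1$ norm at most $t$, of products of at most $m$ log-ratios centred at their population means.

**Theorem 1.** (i) *If $\xi$ is strongly log-concave, $g$ is Lipschitz and $m\ge0$, some polynomial $h$ of degree at most $m$ satisfies*
$$
E\{g(\xi)-h(\xi)\}^2\le\frac{E|\nabla g(\xi)|^2}{m+1}.
$$
(ii) *Fix $m\ge1$ and $\gamma>0$, and let $t=(\log p)^{(m-1)/2+\gamma}$. As $p\to\infty$, uniformly under* (1) *and Condition* 1,
$$
\inf_{h\in\mathcal H_m(t)}E\{f(x)-Ef(x)-h(x)\}^2\le\frac1{m+1}+o(1).
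$$

Define $R(n,p)=\inf_{\tilde f}\sup E\{\tilde f(x)-f(x)\}^2$. Here $x$ is a new observation, and the supremum is over all functions and designs satisfying (1) and Condition 1. Our main result is the following.

**Theorem 2.** *Suppose that $n,p\to\infty$ and $\log n/\log\log p\to\alpha\in(m,m+1)$ for an integer $m\ge0$. Then*
$$
R(n,p)\to\frac1{m+1}.
$$
*The maximum risk of $\hat f$, with degree $m$ and radius* (3), *has the same limit.*

**Corollary 1.** *For $n\to\infty$ and any sequence $p\ge3$, we have $R(n,p)\to0$ if and only if $\log\log p=o(\log n)$.*

The lower bound uses known logistic normal designs. Enlarging the model to all of Condition 1, and concealing the design, therefore leaves the limiting risk unchanged.

For selection, let $x_S$ be the subcomposition on $S$ and put $\Delta(S)=E\operatorname{var}\{f(x)\mid x_S\}$. Let $s(p,\epsilon)$ be the least integer such that every function and design in the model admit a set $S$ with $|S|\le s(p,\epsilon)$ and $\Delta(S)\le\epsilon$.

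**Theorem 3.** *Let $m\ge1$.*

(i) *If $1/(m+1)<\epsilon<1/m$, then $s(p,\epsilon)=(\log p)^{m-1+o(1)}$ as $p\to\infty$.*

(ii) *In the setting of Theorem* 2, *$|\hat S|\le(\log p)^{m-1+(\alpha-m)/2+o(1)}$ and $E\Delta(\hat S)\le1/(m+1)+o(1)$, uniformly over the model.*

Taking $\alpha$ close to $m$ gives a subcomposition of nearly optimal worst-case size from about $\log p$ observations per selected component.

## 5. Discussion

The Lipschitz bound implicit in the zero-sum lasso is enough, under Condition 1, to make both prediction and subcomposition selection possible. Selection here means retaining predictive information. Exact support recovery is not meaningful in this model, since every component may be relevant and components may be perfectly correlated.

The proof of Theorem 1(ii) uses compactness and gives no rate for its remainder. Consequently, Corollary 1 comes without a convergence rate. We have not determined the risk at integer $\alpha$, and we assume that compositions are observed without sequencing error.

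## Appendix

### A1. Notation and standard facts

Put $d=\log p$, $H=\mathbb R^D$ and $\mathcal A=\{v_j-v_k\}$. This is a symmetric set of at most $p^2$ points in the unit ball. The centred log-ratios are $\langle a,\xi\rangle$ for $a\in\mathcal A$. By (1), the function $g(\xi)=f(x)$ has $\nabla g\in\operatorname{conv}\mathcal A$ almost everywhere. Constants $C$ do not depend on $n$, $p$, $D$, $f$ or the design.

We use the following facts for strongly log-concave $\xi$; see Bakry et al. (2014), Carbery & Wright (2001) and Saumard & Wellner (2014).

* The Poincaré inequality $\operatorname{var}h(\xi)\le E|\nabla h(\xi)|^2$ holds.
* If $h$ is 1-Lipschitz, then $\operatorname{pr}(|h-Eh|>r)\le2e^{-r^2/2}$.
* If $h$ is a polynomial of degree at most $m$, then $\|h\|_{L^q}\le(Cq)^m\|h\|_{L^2}$ for $q\ge2$.
* For independent standard normal $z$, the vector $\xi_\eta=(\xi+\eta z)/(1+\eta^2)^{1/2}$ has a smooth potential whose Hessian lies between $I$ and $(1+\eta^{-2})I$.

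We regard a tensor in $H^{\otimes k}$ as a multilinear form with $k$ slots. A field is a tensor-valued function of $\xi$. The symbol $\|\cdot\|$ denotes the Frobenius norm of a tensor or the $L^2$ norm of a field, and $\operatorname{var}F=\|F-EF\|^2$.

Fix $m\ge1$ and put $\delta=d^{-m}$. Let $|\cdot|_{\mathcal A}$ be the norm whose unit ball is the convex hull of $\mathcal A$ and the Euclidean ball of radius $\delta$. Thus $|v|\le|v|_{\mathcal A}\le d^m|v|$. For a tensor or field $T$, define
$$
\ell_b(T)^2=E|T(z_1,\dots,z_{b-1},\cdot,z_{b+1},\dots,z_k)|_{\mathcal A}^2,
$$
where the $z_i$ are independent standard normal vectors. For a matrix, write $\ell(M)^2=E|Mz|_{\mathcal A}^2$. By Jensen's inequality, this is increasing in $MM^{\mathrm T}$.

Pisier (1989, Theorem 2.5) shows that, for a normed space $X$ at Banach–Mazur distance $r$ from a Hilbert space, orthogonal projection onto the linear functions of a normal vector has norm at most $C\log(1+r)$ on $L^2(X)$. For $X=(H,|\cdot|_{\mathcal A})$ the bound is $C\log d$.

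### A2. Sparse tensor fields

In §§A2 and A3, consider a sequence of designs with $d\to\infty$, smooth $V$ and $I\preceq\nabla^2V\preceq(1+d^2)I$.

The gradient adds a new first slot. Let $\nabla^*$ be its adjoint, put $L=\nabla^*\nabla$, and let $\tau$ interchange the first two slots. Integration by parts gives Bochner's formula, for $U$ in the Sobolev space $W^{1,2}$:
$$
\|\nabla^*U\|^2=\langle(\nabla^2V)U,U\rangle+\langle\nabla U,\tau\nabla U\rangle
\ \ge\ q(U):=\|U\|^2+\langle\nabla U,\tau\nabla U\rangle . \tag{A1}
$$
The operator $L$ acts on each entry of a field and has domain $W^{2,2}$. The semigroup $e^{-uL}$ is that of the stationary diffusion $\mathrm d\xi^u=-\nabla V(\xi^u)\,\mathrm du+\surd2\,\mathrm dB_u$.

Take all limits along a fixed free ultrafilter. Bounded sequences of fields of order $k$ in $L^2$, modulo sequences whose norms tend to zero, form a Hilbert space $\mathcal L_k$, the ultraproduct (Heinrich, 1980). Define $\mathcal W_k$ in the same way from the Sobolev norm $\|F\|_W^2=\|F\|^2+\|\nabla F\|^2$. Uniformly bounded sequences of operators act on these spaces. In particular, we have $\nabla:\mathcal W_k\to\mathcal L_{k+1}$ and the natural map $\iota:\mathcal W_k\to\mathcal L_k$, which need not be injective.

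Put $J=\exp(-d^{-3}L)$. The spectral theorem gives $\|F-JF\|\le d^{-3/2}\|\nabla F\|$. The Jacobian of the diffusion at time $u$ is within $(1+d^2)u$ of the identity, so $\|\nabla JF-J\nabla F\|\le2d^{-1}\|\nabla F\|$. Hence, on $\mathcal W_k$,
$$
\iota J=\iota,\qquad\nabla J=J\nabla . \tag{A2}
$$

Let $E_b$ be the orthogonal projection in $\mathcal L_k$ onto the closure of the linear space of sequences with $\ell_b(T)\le d^{o(1)}$. Permuting slots permutes these projections. Old slots keep their labels when a gradient is taken.

**Lemma 1.** *The $E_b$ commute with one another, with expectation, with $J$ and with $(1+L)^{-1/2}$. The contraction $A=\nabla(1+L)^{-1/2}J$ satisfies $AE_b=E_bA$ for each old slot $b$.*

*Proof.* Take $T$ with $\ell_b(T)\le d^{o(1)}$. For $c\ne b$, take $T'$ close to $E_cT$ with $\ell_c(T')\le d^{o(1)}$. Fix $\xi$ and insert normal vectors in all other slots. This gives matrices $M$ and $M'$, with rows indexed by slot $b$.

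Let $N$ be the point of $\{OM':\|O\|_{\rm op}\le1\}$ nearest to $M$. Then $\|M-N\|\le\|M-M'\|$ and $\ell(N^{\mathrm T})\le\ell(M'^{\mathrm T})$. Optimality gives $\langle M-N,ON-N\rangle\le0$ for every contraction $O$. Thus the trace of $(M-N)N^{\mathrm T}$ equals its nuclear norm, and this matrix is positive semidefinite. It follows that $NN^{\mathrm T}\preceq MM^{\mathrm T}$, so $\ell(N)\le\ell(M)$.

Project $N$ onto the functions that are linear in each inserted vector. By Pisier's bound, the resulting field $T''$ has both $\ell_b(T'')$ and $\ell_c(T'')$ at most $d^{o(1)}$. Also $\|T-T''\|\le\|T-T'\|$, so $T''\to E_cT$ as $T'\to E_cT$. The self-adjoint operator $E_c$ therefore preserves the range of $E_b$, and the two commute.

Next, suppose that a bounded operator acts on variables other than slot $b$, and that both it and its adjoint have norm at most $d^{o(1)}$ on $X$-valued functions. Both preserve the range of $E_b$, so the operator commutes with $E_b$. This covers expectation, $J$ and $(1+L)^{-1/2}$, which are symmetric Markov operators. We show that $A$ is within $o(1)$ of such an operator.

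For $r>0$, put $\psi=e^{-rL}\varphi$, $s=r(\log d)^{-4}$ and $z=s^{-1/2}B_s$. By (A1), $\|\nabla^2\psi\|\le\|L\psi\|\le\|\varphi\|/r$. Stationarity gives $E|\nabla\psi(\xi^u)-\nabla\psi(\xi^0)|^2\le2u\|\nabla^2\psi\|^2$. Itô's formula then yields
$$
\|\psi(\xi^s)-\psi(\xi^0)-(2s)^{1/2}\langle\nabla\psi(\xi^0),z\rangle\|\le3s\|\varphi\|/r .
$$
Define $O_r\varphi$ as $(2s)^{-1/2}$ times the part of $E\{\psi(\xi^s)\mid\xi^0,z\}$ that is linear in $z$, regarded as a vector field. Then
$$
\|O_r-\nabla e^{-rL}\|_{\rm op}\le3r^{-1/2}(\log d)^{-2}.
$$
On $X$-valued functions, $O_r$ and its adjoint have norm at most $Cr^{-1/2}(\log d)^3$. Finally,
$$
A=\pi^{-1/2}\int_0^\infty u^{-1/2}e^{-u}\,\nabla e^{-(u+d^{-3})L}\,\mathrm du,\qquad
\int_0^\infty\frac{e^{-u}\,\mathrm du}{\{u(u+d^{-3})\}^{1/2}}\le C\log d .
$$
Substituting $O_{u+d^{-3}}$ in the first integral changes $A$ by $O(1/\log d)$ and gives $X$-valued norms of order at most $(\log d)^4$. □

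Let $\Theta$ be the product of all the $E_b$ and of symmetrization over all slots. It is an orthogonal projection. Let $\Theta^\circ$ be the corresponding projection for all slots except the first. Since $(1+L)^{1/2}$ maps $\mathcal W_k$ isometrically onto $\mathcal L_k$, the operator
$$
\Gamma=(1+L)^{-1/2}J(I-\Theta)(1+L)^{1/2}
$$
is a contraction on $\mathcal W_k$. By Lemma 1 and (A2),
$$
\iota\Gamma=(I-\Theta)\iota,\qquad\nabla\Gamma=(I-\Theta^\circ)J\nabla . \tag{A3}
$$

### A3. A curvature inequality

The next lemma extends the Bochner argument of Cordero-Erausquin et al. (2004) to higher orders and to the range of $\Theta$. Bochner estimates for symmetric tensor fields are an established technique, and we claim no priority for that idea.

**Lemma 2.** *Let $k\ge0$ and $F\in\mathcal W_k$, with $\Theta\nabla F=\nabla F$. There is $T\in\mathcal W_{k+1}$ such that $\Theta$ fixes both $\iota T$ and $\nabla T$, and*
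$$
\|T\|_W^2\le\operatorname{var}F=\langle\nabla F,\iota T\rangle .
$$

*Proof.* We first show that
$$
\langle(I-\Theta^\circ)N,\tau(I-\Theta^\circ)N\rangle\ge0\qquad(N\in\mathcal L_{k+2},\ \tau N=N). \tag{A4}
$$
Subtracting $\Theta N$ does not change the left-hand side, so assume $\Theta N=0$. Label the slots $0,\dots,k+1$, and put $v=\Theta^\circ N$ and $w=E_0v$. The tensor $w$ is symmetric in the last $k+1$ slots, and its full symmetrization is $\Theta N=0$. Therefore
$$
\|w\|^2+(k+1)\langle w,\tau w\rangle=0.
$$
Since $E_1$ fixes $v$ and $w$, and $\tau E_1=E_0\tau$, we have $\langle v,\tau v\rangle=\langle w,\tau w\rangle\le0$. The left-hand side of (A4) equals $\|N-v-\tau v\|^2-\langle v,\tau v\rangle$, which proves (A4).

Let $\mathcal K\subset\mathcal W_{k+1}$ be the closed subspace represented by gradient fields. For $S\in\mathcal K$, both $\nabla S$ and $J\nabla S$ are fixed by $\tau$. Also $0\preceq J\preceq I$, and $J$ commutes with $\Theta^\circ$. Expanding $q$ and using (A3) and (A4), we obtain
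$$
q(S+\rho\Gamma S)\ge\|S\|_W^2+2\rho\|\Gamma S\|_W^2\qquad(\rho\ge0). \tag{A5}
$$

Let $\Pi=\nabla L^{-1}\nabla^*$ be the projection onto gradient fields. By (A1), $q(G-\Pi G)\le0$. The bilinear form associated with $q$ has norm at most one on $\mathcal W_{k+1}$, and $q=\|\cdot\|_W^2$ on $\mathcal K$. Hence $\|\Pi G\|_W\le3\|G\|_W$.

Put $U=S+\rho\Gamma S$ and $Y=\Pi U$. The inequality $q(U-Y)\le0$ and (A5) give
$$
\|S\|_W^2\le q(U)\le2(1+\rho)\|S\|_W\|Y\|_W .
$$
Thus $I+\rho\Pi\Gamma$ is bounded below on $\mathcal K$, uniformly for $\rho$ in bounded intervals. It is the identity at $\rho=0$. By the method of continuity (Gilbarg & Trudinger, 2001, Theorem 5.2), it is onto for every $\rho\ge0$.

Choose $S=S_\rho$ so that $Y=\nabla L^{-1}(F-EF)$, which belongs to $\mathcal K$ by (A1). Then $U=Y+\rho(I-\Pi)\Gamma S_\rho$ has a representative with $\nabla^*U=F-EF$. By (A1), (A5) and (A3),
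$$
\|S_\rho\|_W^2+2\rho\|\Gamma S_\rho\|_W^2\le\operatorname{var}F=\langle\nabla F,\iota U\rangle=\langle\nabla F,\iota S_\rho\rangle .
$$
Let $S$ be a weak limit point as $\rho\to\infty$. Then $\Gamma S=0$ and $\|S\|_W^2\le\operatorname{var}F=\langle\nabla F,\iota S\rangle$.

Take $T=JS$. By (A2) and (A3), $\Theta$ fixes $\iota T=\iota S$. Both $\Theta^\circ$ and $\tau$ fix $\nabla T=J\nabla S$, and therefore so does $\Theta$. □

Let $\mathcal P_{k,r}\subset\mathcal W_k$ consist of the bounded sequences $\nabla^kh+\text{constant}$, where $h$ is a polynomial of degree at most $k+r$ and the tensors $E\nabla^jh$, for $k<j\le k+r$, are bounded and fixed by $\Theta$.

For these $j$, the fields $\nabla^jh$ are also bounded and fixed by $\Theta$. This follows by downward induction. The Poincaré inequality gives boundedness. If $\Theta$ fixes $\nabla G$ and $EG$, then $\nabla\Gamma G=0$, so the Poincaré inequality gives $(I-\Theta)\iota G=(I-\Theta)EG=0$.

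**Lemma 3.** *Under the assumptions of Lemma* 2, *for every $r\ge0$,*
$$
\inf_{P\in\mathcal P_{k,r}}\|\iota(F-P)\|^2\le\|\nabla F\|^2/(r+1).
$$

*Proof.* We use induction on $r$, simultaneously for all $k$. The case $r=0$ is the Poincaré inequality.

Let $r\ge1$, and let $\mathcal G$ be the closure of $\nabla\mathcal P_{k,r}$. Every constant symmetric tensor of order $k+1$ is the derivative of that order of a homogeneous polynomial. Hence $\mathcal G$ contains $\iota P$ whenever $P\in\mathcal P_{k+1,r-1}$ and $\Theta$ fixes $EP$.

Given $\eta>0$, subtract an element of $\mathcal P_{k,r}$ from $F$ to obtain $F'$ such that the projection of $\nabla F'$ on $\mathcal G$ has norm at most $\eta$. Then $\|\nabla F'\|\le\|\nabla F\|+\eta$. Apply Lemma 2 to $F'$, and let $e$ be the distance from $\iota T$ to $\mathcal G$.

An approximation to $T$ is only improved by matching its mean to $ET$, which $\Theta$ fixes. The induction hypothesis therefore gives $re^2\le\|\nabla T\|^2$. Since also $e\le\|\iota T\|$, we have $(r+1)e^2\le\operatorname{var}F'$. Consequently,
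$$
\operatorname{var}F'=\langle\nabla F',\iota T\rangle\le e\|\nabla F'\|+\eta\|\iota T\|
\le(\operatorname{var}F')^{1/2}\Big\{\frac{\|\nabla F\|+\eta}{(r+1)^{1/2}}+\eta\Big\}.
$$
Let $\eta\to0$. □

*Proof of Theorem* 1(i). First let $V$ be smooth with bounded Hessian. The proofs of Lemmas 2 and 3 apply to this single distribution, in the ordinary $L^2$ and Sobolev spaces, with $E_b=J=I$ and $\Gamma=I-\Theta$. Lemma 3 with $k=0$ is the assertion.

In general, apply this case to $\xi_\eta$, obtaining $h_\eta$. The function $E\{h_\eta(\xi_\eta)\mid\xi\}$ is a polynomial of degree at most $m$. By Jensen's inequality, its distance from $g(\xi)$ is at most
$$
\|g(\xi)-g(\xi_\eta)\|+(m+1)^{-1/2}\|\nabla g(\xi_\eta)\|.
$$
As $\eta\to0$, $\xi_\eta\to\xi$ in mean square and its law converges in total variation. Since $\nabla g$ is bounded, the result follows. □

### A4. Constant tensors

It remains to convert the condition $\Theta T=T$ into an $\ell_1$ bound. In the next two lemmas the design is fixed. Let $1\le K\le d^{1/4}$ and $\omega=K^2d^{1/2}$, and define
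$$
\nu(T)^2=\sum_b\inf_{T'}\{\|T-T'\|^2+K^{-2}\ell_b(T')^2\},\qquad
[W]_b^2=\max_{M\in\mathcal M}\langle W,M_bW\rangle .
$$
Here $\mathcal M=\{M\succeq0:\ell(M)\le\omega\}$, and $M_b$ acts on slot $b$. If $T(z)$ results from inserting independent normal vectors in some slots, then $E\|T(z)\|^2=\|T\|^2$ and $E\nu\{T(z)\}^2\le\nu(T)^2$. Contractions acting on other slots do not increase $[\,\cdot\,]_b$.

Let $u$ be the point of $\{[\,\cdot\,]_b\le r\}$ nearest to a tensor $v$. The optimality conditions give $v-u=\lambda M_bu$, with $M\in\mathcal M$, $\lambda\ge0$ and $\lambda r^2=\langle u,v-u\rangle\le\|v\|^2/4$. Thus $u=P_bv$ for $P=(I+\lambda M)^{-1}$. The matrix $Q=I-P$ satisfies
$$
0\preceq Q\preceq I,\qquad\|Q_bW\|\le\frac{\|v\|\,[W]_b}{4r},\qquad\ell(Q)\le\frac{\omega\|v\|^2}{4r^2}, \tag{A6}
$$
because $Q^2\preceq\lambda M/4$ and $Q=\lambda MP$. The map $v\mapsto v-u$ is 1-Lipschitz, and $Q$ can be chosen measurably in $v$.

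The next proof shows that inserting a normal vector can destroy the smallness of $[\,\cdot\,]_b$ in essentially only one slot. It was suggested by the monogamy of entanglement in quantum information.

**Lemma 4.** *For tensors of order $k\ge2$, any slot $c$ and any $\epsilon>0$,*
$$
|\langle T,W\rangle|\le\epsilon\|T\|\|W\|+C_{k,\epsilon}\Big\{\nu(T)\|W\|+\|T\|\max_{b\ne c}[W]_b\Big\}.
$$

*Proof.* Let $k=2$, with rows indexed by $b\ne c$. Choose $A$ with $\|T-A\|\le\nu(T)$ and $l:=\ell(A)\le K\nu(T)$. We may assume $l>0$. Write its singular value decomposition as $A=\sum_i\sigma_iu_iw_i^{\mathrm T}$. Put $h_i=\sigma_i/(\sigma_i+\delta l)$ and $B=\sum_ih_iu_iw_i^{\mathrm T}$. Then $\|B\|_{\rm op}\le1$ and $\delta\|B\|\le1$.

The norm dual to $|\cdot|_{\mathcal A}$ is $\max(\max_a\langle a,\cdot\rangle,\delta|\cdot|)$. The normal maximal inequality therefore gives $\sum_i\sigma_ih_i=E\langle Az,Bz\rangle\le Cld^{1/2}$. Since $\omega(AA^{\mathrm T})^{1/2}/l\in\mathcal M$, the Cauchy–Schwarz inequality yields
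$$
\langle A,W\rangle^2\le Cld^{1/2}\sum_i(\sigma_i+\delta l)|W^{\mathrm T}u_i|^2
\le C\nu(T)^2([W]_b^2+\omega\delta\|W\|^2).
$$
As $\omega\delta\le1$ and $\nu(T)\le2\|T\|$, this proves the case $k=2$.

Let $k>2$ and $\|W\|=1$. We may assume $\max_{b\ne c}[W]_b\le\eta$, for a constant $\eta=\eta(k,\epsilon)$ chosen below; otherwise the assertion holds with $C_{k,\epsilon}=1/\eta$. Insert $z$ in slot $c$. For each $b\ne c$, let $P_b(z)$ and $Q_b(z)$ be the matrices above for $v=W(z)$, with radius $r\ge\eta$.

For independent normal $z'$, (A6) gives $\|Q_b(z)W(z')\|_{L^2}\le\eta/(4r)$. The vectors $w=z\cos\vartheta+z'\sin\vartheta$ and $w'=z'\cos\vartheta-z\sin\vartheta$ are also independent, and
$$
W(w)\sin\vartheta=W(z')-W(w')\cos\vartheta .
$$
Operators on different slots commute. Hence, for $b\ne b'$,
$$
\|Q_b(z)Q_{b'}(w)W(w)\|_{L^2}\le\frac{\eta}{2r\sin\vartheta}.
$$
For $0<\vartheta\le\pi/2$, the Lipschitz property gives $\|Q_{b'}(w)W(w)-Q_{b'}(z)W(z)\|_{L^2}\le\surd2\sin\vartheta$. Taking $\sin^2\vartheta=\eta/r$, we conclude that
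$$
\|Q_b(z)Q_{b'}(z)W(z)\|_{L^2}\le2(\eta/r)^{1/2}. \tag{A7}
$$

In $\langle T,W\rangle=E\langle T(z),W(z)\rangle$, expand $W(z)=\prod_{b\ne c}\{P_b(z)+Q_b(z)\}W(z)$. By (A7), the terms with at least two factors $Q$ contribute at most $2^k(\eta/r)^{1/2}\|T\|$. Each of the remaining $k$ terms has norm at most $\|W(z)\|$ and satisfies $[\,\cdot\,]_b\le r$ in all but at most one slot. By induction, each contributes at most
$$
\epsilon'\|T\|+C_{k-1,\epsilon'}\{\nu(T)+r\|T\|\}.
$$
Choose $\epsilon'$, then $r$, then $\eta$ sufficiently small. □

Put $\|W\|_*=\max\{\max_{a_i\in\mathcal A}|W(a_1,\dots,a_k)|,\ \delta\|W\|\}$. Inserting a vector $v$ in one slot multiplies this norm by at most $|v|_{\mathcal A}$, as is seen by checking $v\in\mathcal A$ and $|v|\le\delta$.

**Lemma 5.** *For tensors of order $k\ge1$ and any $\epsilon>0$,*
$$
|\langle T,W\rangle|\le\epsilon\|T\|\|W\|+C_{k,\epsilon}\{\nu(T)\|W\|+K\omega^{k-1}\|T\|\|W\|_*\}.
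$$

*Proof.* For $k=1$, the norm $\|\cdot\|_*$ is dual to $|\cdot|_{\mathcal A}$, and the result follows from the definition of $\nu$.

Let $k\ge2$ and $\|W\|=1$. For each $b<k$, construct $P_b$ and $Q_b$ from $v=W$. Then
$$
W=P_1\cdots P_{k-1}W+\sum_{\emptyset\ne I\subset\{1,\dots,k-1\}}(-1)^{|I|+1}\prod_{b\in I}Q_b\,W .
$$
By Lemma 4, the first term contributes at most $\epsilon'\|T\|+C_{k,\epsilon'}\{\nu(T)+r\|T\|\}$ to the inner product with $T$.

The contribution of $I$ is $\pm E\langle T_I,W_I\rangle$, where $T_I$ has $z_b$ inserted in each slot $b\in I$ and $W_I$ has $Q_bz_b$ inserted there. By (A6),
$$
E\|W_I\|^2\le1,\qquad(E\|W_I\|_*^2)^{1/2}\le\{\omega/(4r^2)\}^{|I|}\|W\|_* .
$$
Apply the induction hypothesis at order $k-|I|$ and the Cauchy–Schwarz inequality. The powers of $\omega$ add to $k-1$. Choosing $\epsilon'$ and then $r$ sufficiently small completes the proof. □

*Proof of Theorem* 1(ii). It suffices to prove the bound along the ultrafilter for an arbitrary sequence of models with $d\to\infty$. We may assume $\gamma\le1/4$.

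Replace $\xi$ by $\xi_\eta$ with $\eta=1/d$. By concentration, $\max_a|\langle a,\xi_\eta-\xi\rangle|$ has $L^2$ norm $O(d^{-1/2})$, and hence so does $g(\xi_\eta)-g(\xi)$. Taking the conditional expectation given $\xi$ maps $\mathcal H_m(t)$ for $\xi_\eta$ into $\mathcal H_m(Ct)$ for $\xi$. It is therefore enough to treat the setting of §A2, with $Eg=0$, and obtain coefficients of $\ell_1$ norm $o(t)$.

Since $|\nabla g|_{\mathcal A}\le1$, Lemma 3 applies with $k=0$ and $r=m$. It gives centred polynomials $h$ whose limiting squared error exceeds $1/(m+1)$ by as little as we wish. The tensors $T_j=E\nabla^jh$, for $1\le j\le m$, are bounded and fixed by $\Theta$.

Take $K=d^{\gamma/(2m)}$. For each $b$, the tensor $T_j$ is approximable by fields with $\ell_b\le d^{o(1)}$, and hence by their expectations. Thus $\nu(T_j)\to0$. Put $t'=d^{(m-1)/2+\gamma-\gamma/(4m)}$. Then $K\omega^{j-1}=o(t')$ and $K\omega^{j-1}\delta\to0$. The distance from $T_j$ to $t'\operatorname{conv}\{a_1\otimes\dots\otimes a_j\}$ is
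$$
\sup_{\|W\|\le1}\Big\{\langle T_j,W\rangle-t'\max_{a_i\in\mathcal A}|W(a_1,\dots,a_j)|\Big\}.
$$
By Lemma 5, it tends to zero. Let $U_j$ be the nearest point.

Let $h'$ be the centred polynomial of degree at most $m$ whose mean derivatives are the symmetrizations of the $U_j$. Repeated use of the Poincaré inequality gives $\|h-h'\|\to0$. The contribution of $a_1\otimes\dots\otimes a_j$ to $h'$ is $1/j!$ times the coefficient of $s_1\cdots s_j$ in
$$
\exp\Big(\sum_is_i\langle a_i,\xi\rangle\Big)\Big/E\exp\Big(\sum_is_i\langle a_i,\xi\rangle\Big).
$$
This Appell polynomial belongs to $\mathcal H_m(C)$, because the moments of the $\langle a_i,\xi\rangle$ are uniformly bounded. Hence $h'\in\mathcal H_m(Ct')$, and $t'=o(t)$. □

### A5. Upper bound in Theorem 2

By translation equivariance, assume $Ef=0$. The Poincaré inequality gives $\|f\|\le1$. For $m=0$ the estimator is $\bar y$, and its risk is at most $1+(1+\sigma^2)/n$.

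Let $m\ge1$, so that $t=d^{(m-1)/2+(\alpha-m)/4+o(1)}$. Let $h_*$ be the $L^2$ projection of $f$ onto $\mathcal H_m(2^{-m}t-1)$. Then $\|f-h_*\|\le1$, and Theorem 1(ii) gives $\|f-h_*\|^2\le1/(m+1)+o(1)$. Put $\zeta=y-h_*(x)$. The moment bounds in §A1 give $E\max_i\zeta_i^2\le C(\log n)^{2m}$.

Every product $\phi$ of at most $m$ population-centred log-ratios satisfies
$$
\sum_i\phi(x^{(i)})^2\le n+\max_a\sum_i\langle a,\xi_i\rangle^{2m}.
$$
For each $a$, the $(2m)$th root of the last sum is 1-Lipschitz in $(\xi_1,\dots,\xi_n)$ and has mean at most $Cn^{1/(2m)}$. By concentration and a union bound, the right-hand side has expectation at most $C(n+d^m)\le Cn$.

Write $E_n$ for the sample average. Symmetrization, contraction and the maximal inequality for Rademacher sums now give
$$
E\sup_{h\in\mathcal H_m(2^{m+1}t)}\big\{|(E_n-E)(h^2\wedge\log^2n)|+2|(E_n-E)\zeta h|\big\}
\le Ct(\log n)^m(d/n)^{1/2}. \tag{A8}
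$$
For some $c>0$, this is eventually at most $n^{-2c}$. Thus, with probability $1-O(n^{-c})$, the supremum is at most $n^{-c}$, $|\bar y|\le1$, and every log-ratio has sample mean within one of its population mean.

On this event, the feasible functions in (2) contain $\mathcal H_m(2^{-m}t)$ and lie in $\mathcal H_m(2^mt)$. In particular, $h_*-\bar y$ is feasible. Hence $h=\bar y+\hat h-h_*$ belongs to $\mathcal H_m(2^{m+1}t)$ and satisfies $E_nh^2\le2E_n\zeta h$.

The same holds for $\tilde h=h\min(1,4/\|h\|)$, whose fourth moment is bounded. It follows that
$$
\|\tilde h\|^2\le2\langle f-h_*,\tilde h\rangle+o(1).
$$
This forces $\|\tilde h\|<4$, so $\tilde h=h$. Rearranging gives
$$
\|\bar y+\hat h-f\|^2\le\|f-h_*\|^2+o(1)\le1/(m+1)+o(1). \tag{A9}
$$
Truncation increases the error pointwise by at most $(|f-\bar y|-\log n)_+$, which tends to zero in $L^2$. The exceptional event contributes $O(n^{-c}\log^2n+n^{-1})$ to the risk. All bounds are uniform over the model. □

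### A6. Lower bounds and remaining proofs

Fix $k\ge1$. Let $z\in\mathbb R^D$ and $u\in(\mathbb R^D)^{\otimes k}$ be independent and standard normal. Put $g(z,u)=D^{-k/2}u(z,\dots,z)$ and $\|u\|_{\rm op}=\sup_{|e_i|\le1}|u(e_1,\dots,e_k)|$.

**Lemma 6.** *For $0<\eta<1$ and all large $D$, there is a function $G$, bounded by a constant $B$ not depending on $D$, such that $\|G-g\|\le\eta$ and*
$$
|G(z,u)-G(z',u')|\le(1+\eta)(k^{1/2}|z-z'|+\|u-u'\|_{\rm op}).
$$

*Proof.* Given $z$, the variable $g$ is normal with variance $(|z|^2/D)^k$. Thus $Eg^2\to1$ and $Eg^4$ is bounded. Choose $B$ so that truncation at $\pm B$ changes $g$ by at most $\eta/2$ in $L^2$.

Rotate $z$ onto the first axis. The partial derivatives in $z$ are then conditionally independent centred normal variables. All but the first have variance $k|z|^{2k-2}/D^k$, and the first has $k$ times that variance. Hence $|\nabla_zg|^2\to k$ in probability. Together with the usual net bound for $\|u\|_{\rm op}$, this shows that
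$$
\Omega=\{|z|^k\le(1+\eta)D^{k/2},\ \|u\|_{\rm op}\le CD^{1/2},\ |\nabla_zg|\le(1+\eta/2)k^{1/2}\}
$$
has probability tending to one.

The truncated function satisfies the required inequality on $\Omega$. This is immediate if $|z-z'|\ge2B$. Otherwise, change $z$ to $z'$ using Taylor's formula, in which the Hessian has operator norm $O(D^{-1/2})$. Then change $u$ to $u'$, using the bound on $|z'|$. Extend the function from $\Omega$ by McShane's theorem, which preserves the Lipschitz constant, and truncate again. □

Let $g_0$ be the sum of the terms of $g$ with distinct indices. Then $\|g-g_0\|\to0$, and $E_zg_0(z,w)^2\le k!D^{-k}\|w\|^2$ for every fixed tensor $w$. Suppose that $z$ is independent of $(u,Z)$ for some random element $Z$. Since $g_0$ is linear in $u$,
$$
E\|E(u\mid Z)\|^2=o(D^k)\quad\Longrightarrow\quad E\operatorname{var}(G\mid z,Z)\ge(1-\eta)^2-o(1). \tag{A10}
$$

*Proof of the lower bound in Theorem* 2. Take $k=m+1$, $\xi=z$ and $D=\lfloor c\log p\rfloor$. For small enough $c=c(\eta)$, the vectors $2v_j$ can be chosen to run through a symmetric $\eta$-net of the unit sphere. The distance in (1) is then at least $(1-\eta)|z-z'|$. Hence
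$$
f_u=\frac{1-\eta}{(1+\eta)k^{1/2}}\,G(\cdot,u)
$$
extends to a function on the simplex satisfying (1).

Give $u$ its normal prior, and let $Z$ be the sample. Their mutual information is at most $nB^2/(2\sigma^2)$. The squared norm of the mean of a distribution is at most twice its Kullback–Leibler divergence from the standard normal distribution. Therefore
$$
E\|E(u\mid Z)\|^2\le nB^2/\sigma^2=o(D^k).
$$
By (A10), the Bayes risk is at least $(1-\eta)^4/\{(1+\eta)^2k\}-o(1)$. Let $\eta\to0$. □

*Proof of Corollary* 1. Duplicating components shows that $R(n,p)$ is nondecreasing in $p$. Compare $p$ with $\lceil\exp(n^{1/\alpha})\rceil$ for noninteger $\alpha$. If $\log\log p=o(\log n)$, then $p$ is eventually the smaller for every $\alpha$. Otherwise it is the larger along a subsequence for some $\alpha$. Theorem 2 gives both conclusions. □

*Proof of Theorem* 3. Products in $\mathcal H_m(1)$ have bounded second moments. Sampling $N$ terms from an element of $\mathcal H_m(t)$, with probabilities proportional to the absolute coefficients, therefore gives an unbiased approximation with mean squared error at most $Ct^2/N$. It involves at most $2mN$ components. Theorem 1(ii) now gives the upper bound in (i).

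The same argument applies to $\hat h$ on the event used for (A9). Since $\Delta\le1$ always, this proves (ii).

The lower bound in (i) is trivial for $m=1$. For $m\ge2$, we use a continuous version of the address function of Boolean analysis. Take $k=m-1$ and $\xi=(z,u)$. Let the $2v_j$ run through the unit vectors
$$
\pm(e_0\cos\vartheta,\ e_1\otimes\dots\otimes e_k\sin\vartheta),
$$
with the $e_i$ and $\vartheta$ in sufficiently fine nets. There are $e^{O(D)}$ of them, so we may take $D=\lfloor c\log p\rfloor$. The distance in (1) is then at least $(1-\eta)(|z-z'|^2+\|u-u'\|_{\rm op}^2)^{1/2}$. Thus $f=(1-\eta)G/\{(1+\eta)m^{1/2}\}$ extends to a function satisfying (1).

The subcomposition $x_S$ is determined by $z$ and a collection $Z$ of at most $|S|$ linear functionals of $u$, for which $E\|E(u\mid Z)\|^2\le|S|$. If $|S|=o(D^{m-1})$, then (A10) gives
$$
\Delta(S)\ge\frac{(1-\eta)^4}{(1+\eta)^2m}-o(1).
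$$
For small $\eta$, this eventually exceeds $\epsilon$. □

*Proof of Proposition* 1. For independent uniform signs $\omega_j$, let
$$
f(x)=\sum_j\omega_j\Big\{\min_{k\ne j}\log(x_k/x_j)\Big\}_+ .
$$
This function is continuous and piecewise linear in $\log x$, and each piece is a single log-ratio. It therefore satisfies (1).

The index of the smallest component is uniform and independent of $|f(x)|$. With probability $(1-1/p)^n\ge1/2$, that index for a new observation has not occurred in the sample. The sign of $f(x)$ is then conditionally uniform.

Represent $x$ by normalized independent exponential variables. Their first two spacings show that $|f(x)|$ is stochastically at least $\log(1+e_2/e_1)$, for independent standard exponential $e_1$ and $e_2$. This variable is itself standard exponential, so $Ef(x)^2\ge2$. The Bayes risk is at least one. □
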